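\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{property}{Property}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}}
\def\ii{\mathrm{i}}
\def\dd{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{\bf The sharp order at which Gaussian ARMA processes imitate long memory: goodness-of-fit test and adaptive estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bardet and Dola (2012) test a spectral power law by comparing increments over several windows. We determine how much short-memory complexity any test can exclude from $N$ observations of a stationary Gaussian process. Let the spectral density be $c|\lambda|^{-2d}(1+O(|\lambda|^\beta))$, with $0<|d|<1/2$ and a fixed bound on the remainder. This hypothesis can be tested against all ARMA$(p,p)$ processes, whatever their coefficients, when $p$ is below
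$$
\frac{\beta}{1+2\beta}\,\frac{(\log N)^2}{2\pi^2},
$$
and it cannot when $p$ is above, up to a margin $O(\log N\log\log N)$. For a given fractional Gaussian noise or invertible FARIMA process the threshold is $(\log N)^2/(4\pi^2)$. One rank statistic, which uses neither $d$ nor $\beta$, attains all these thresholds. We also prove that in the Gaussian FARIMA$(p,d,p)$ model with unrestricted coefficients and $|d|\le\bar d<1/2$, the minimax rate for $d$ is $\min(1,e^{\pi\sqrt{2p}}/\sqrt N)$ up to powers of $\log N$. It is reached by an estimator which does not use $p$.
\end{abstract}

\section{Introduction}
A stationary time series has memory parameter $d$ when its spectral density behaves like $c|\lambda|^{-2d}$ at the origin. Once this behavior is granted, the estimation of $d$ is well understood. For Gaussian series the rate is $N^{-1/2}$ in a fixed parametric model (Dahlhaus, 1989). It is $N^{-\beta/(1+2\beta)}$ when the power law holds with relative error $O(|\lambda|^\beta)$ (Giraitis {\it et al.}, 1997).

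Whether the power law should be granted is another matter. A sum of a few short-memory components with different time scales looks very much like a long-memory process. This fact is used for simulation (Mandelbrot, 1971) and for forecasting (Basak {\it et al.}, 2001, Corsi, 2009), and infinitely many components produce true long memory (Granger, 1980). Tests were therefore designed to check that the apparent value of $d$ does not depend on the scale (Ohanissian {\it et al.}, 2008, Qu, 2011). Our starting point is the test of Bardet and Dola (2012), who apply the increment ratio (IR) statistic of Surgailis {\it et al.} (2008) with several windows. They give the limit of their statistic under the power law, and leave open which alternatives can be detected.

It is known that uniform inference on $d$ is impossible when the short-memory part is left free (P\"otscher, 2002). This does not say how complex a short-memory process has to be in order to escape every test at a given sample size. To our knowledge no sharp answer was available, even for ARMA processes. The difficulty is that their roots cannot be kept away from the unit circle or from each other, because the good imitations of long memory have many nearly cancelling roots close to $1$.\\
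~\\
This paper answers the question for Gaussian series. Firstly, we replace the vector of window statistics by a matrix, which crosses each past window with each future window. Its rank gives a lower confidence bound for the autoregressive order, valid uniformly over all coefficients. Secondly, we compute how large this bound is under long memory, and we prove that no procedure does better. The critical order is the area under an explicit precision curve, divided by $\pi^2$ (Theorem \ref{Ttest}). Moving average parts of any length are allowed. Thirdly, we find the minimax rate for $d$, up to logarithmic factors, in the FARIMA$(p,d,p)$ model with unrestricted coefficients (Theorem \ref{Test}). The short-memory part costs a factor $e^{\pi\sqrt{2p}}$, whereas $p$ parameters in an exponential (FEXP) model cost only $\sqrt p$ (Moulines and Soulier, 1999).

The closest earlier results belong to approximation theory. Rational functions of degree $p$ approximate a fractional power with an error exponentially small in $\sqrt p$ (Newman, 1964), and the sharp exponents are known (see Andersson, 1988, for integral norms and Stahl, 2003, for the uniform norm). The constant $\pi^2$ has the same origin here. From this theory we take the use of Blaschke products, the tapered density of interpolation points (see Trefethen {\it et al.}, 2021), and the rational interpolation of Markov functions (Gonchar and L\'opez Lagomasino, 1978; see Beckermann {\it et al.}, 2022, for relative errors). The number of states that a sequence model needs for power-law memory is studied by Cao (2026) and Song (2026). Our contribution is the statistical theory: procedures which are uniformly valid and reach the approximation limits, the threshold for the semiparametric hypothesis, and the rate for $d$.

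Section \ref{Sec2} treats the test and Section \ref{Sec3} the estimator. Section \ref{Sec4} gives examples. Section \ref{Sec5} contains the proofs and ends with the technical lemmas.

\section{The cross-window increment statistic and its statistical applications}\label{Sec2}
We observe $X_1,\dots,X_N$ from a stationary Gaussian process with unknown mean, spectral density $f$ and covariance $r(n)=\int_{-\pi}^\pi e^{\ii n\lambda}f(\lambda)\dd\lambda$. Throughout,
$$
L:=\log N,\qquad z:=2|\sin(\lambda/2)|,\qquad x:=z^2 .
$$
We write $\TV_N(f,g)$ for the total variation distance between the laws of the sample under the spectral densities $f$ and $g$, with the same mean. We first describe the usual long-memory models.\\
~\\
{\bf Assumption $R(M)$:} {\em The spectral density $f_0$, with covariance $r_0$, satisfies for some $d$ with $M^{-1}\le|d|\le\frac12-M^{-1}$, and with $t_0:=M^{-1}$,
\begin{equation}\label{R}
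M^{-1}\le|\lambda|^{2d}f_0(\lambda)\le M,\qquad
\Big|r_0(n)-\sgn(d)\int_0^{t_0}e^{-nt}t^{-2d}w(t)\dd t\Big|\le Me^{-t_0n}\quad(n\ge0),
\end{equation}
where $w$ is a measurable function with values in $[M^{-1},M]$.}\\
~\\
Fractional Gaussian noise (fGn) and invertible FARIMA processes with $0<|d|<1/2$ satisfy this assumption for some $M$ (see Section \ref{Sec4}). For $0<\beta<\infty$ and $K>0$, the semiparametric class around $f_0$ is
$$
{\cal S}(f_0,\beta):=\big\{f:\ \mbox{for some $c>0$, }\ |f(\lambda)-cf_0(\lambda)|\le K|\lambda|^\beta\,cf_0(\lambda)\ \mbox{ for all }\lambda\big\},
$$
and we set ${\cal S}(f_0,\infty):=\{cf_0:c>0\}$. Any spectral density of the form $c|\lambda|^{-2d}(1+O(|\lambda|^\beta))$ on $[-\pi,\pi]$, with $0<|d|<1/2$, belongs to such a class. This covers Assumption $S(d,\beta)$ of Bardet and Dola (2012) for $d\ne0$.

For integers $p\ge0$ and $0\le q<N$, let ${\cal A}(p,q)$ be the set of spectral densities of all stationary ARMA$(p,p+q)$ processes. No other condition is put on the coefficients. This set contains every sum of $p$ independent AR$(1)$ processes and an independent $q$-dependent process. We consider the test problem
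\begin{itemize}
\item $H_0$: $f\in{\cal S}(f_0,\beta)$;
\item $H_1$: $f\in{\cal A}(p,q)$.
\end{itemize}
In this section, statements hold for $N\ge N_0$, and $N_0$ and the constants $C,c>0$ depend only on $(M,\beta,K)$.

For Gaussian data, the IR statistic measures the correlation between two adjacent increments with the same window. We let the two windows differ. Let $\psi$ be the density of $\sum_{k\ge1}6(\pi k)^{-2}U_k$, where the $U_k$ are independent and uniform on $[-1,1]$. It is smooth, even and supported in $[-1,1]$. With $\eta:=L^{-2}$, define the windows and the weights
$$
{\cal M}_N:=\{e^{k\eta}:k\in\Z\}\cap\big[L^8(q+1),\,N/8\big],\qquad
\psi_m(n):=\frac1{\eta m}\,\psi\Big(\frac{n-m}{\eta m}\Big).
$$
With $Y_\tau:=X_\tau-X_{\tau-1}$, the past and future increments are $Y_m^\pm(\tau):=\sum_n\psi_m(n)Y_{\tau\pm n}$. Let ${\cal T}:=\Z\cap[N/3,2N/3]$. For $m,m'\in{\cal M}_N$ and $k\in\Z$ put
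$$
c_k(m,m'):=\frac1{|{\cal T}|}\sum_{\tau:\ \tau,\tau+k\in{\cal T}}Y^-_m(\tau)Y^+_{m'}(\tau+k),\qquad
\widehat V:=c_0,\qquad \widehat\sigma^2:=\frac1{|{\cal T}|}\sum_kc_k^2 .
$$
The statistic is
\begin{equation}\label{phat}
\widehat p_N:=\min\Big\{\mathrm{rank}\,A:\ |A(m,m')-\widehat V(m,m')|\le L^{18}\,\widehat\sigma(m,m')\ \mbox{ for all }m,m'\in{\cal M}_N\Big\},
\end{equation}
where $A$ ranges over real matrices, and $\widehat p_N:=0$ if ${\cal M}_N$ is empty. It depends only on the data and $q$, and it is invariant under changes of location and scale. Reading an order from the rank of a past--future covariance matrix is classical (Akaike, 1975). One-sided confidence bounds for the complexity of a model were studied by Donoho (1988).

\begin{property}\label{Plevel}
For every $f\in{\cal A}(p,q)$, $\Pr(\widehat p_N>p)\le C/L$, where $C$ is an absolute constant.
\end{property}

At window $m=e^u$, the power law is specified with relative precision $m^{-\beta}$ and measured with relative precision $(m/N)^{1/2}$. The coarser of the two is $e^{-h(u)}$, where
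\begin{equation}\label{pstar}
h(u):=\min\Big(\beta u,\ \frac{L-|u|}2\Big),\qquad\mbox{and we define}\qquad
p^*_N(\beta,q):=\frac1{\pi^2}\int_{\log(q+1)}^Lh(u)\dd u .
\end{equation}
When $\beta=\infty$, terms containing $\beta$ are omitted, here and in the proofs.

\begin{property}\label{Ppower}
If $f_0$ satisfies Assumption $R(M)$ and $f\in{\cal S}(f_0,\beta)$, then
$$
\Pr\big(\widehat p_N\ge p_N^*(\beta,q)-CL\log L\big)\ge1-C/L .
$$
\end{property}

\begin{property}\label{Pimit}
If $f_0$ satisfies Assumption $R(M)$, there exist $f\in{\cal S}(f_0,\beta)$, $p\le p_N^*(\beta,q)+CL\log L$ and $g\in{\cal A}(p,q)$ such that $\TV_N(f,g)\le C/L$. For $\beta=\infty$ one can take $f=f_0$.
\end{property}

These three properties give our first main result.

\begin{thm}\label{Ttest}
Let $f_0$ satisfy Assumption $R(M)$, let $0<\beta\le\infty$ and $0\le q<N$.
\begin{enumerate}
\item If $p\le p_N^*(\beta,q)-CL\log L$, the test which rejects $H_0$ when $\widehat p_N\le p$ has both error probabilities at most $C/L$, uniformly over $H_0$ and $H_1$.
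\item If $p\ge p_N^*(\beta,q)+CL\log L$, the two maximal error probabilities of any test add up to at least $1-C/L$.
\item If $f=f_0$, then $|\widehat p_N-p_N^*(\infty,q)|\le CL\log L$ with probability at least $1-C/L$.
\end{enumerate}
\end{thm}

\begin{rem}
Against ARMA$(p,p)$ processes the thresholds are
$$
p_N^*(\beta,0)=\frac\beta{1+2\beta}\,\frac{(\log N)^2}{2\pi^2},\qquad p_N^*(\infty,0)=\Big(\frac{\log N}{2\pi}\Big)^2 .
$$
They do not depend on $d$. The minimax exponent $\beta/(1+2\beta)$ appears because the top of the curve $h$ is at the optimal window $N^{1/(1+2\beta)}$. If $q+1\ge N^{1/(1+2\beta)}$, the threshold is $\log^2(N/(q+1))/(4\pi^2)$ and no longer depends on $\beta$.
\end{rem}

\begin{rem}
The test of part 1 does not use $f_0$. It is therefore valid on the union of the classes ${\cal S}(f_0,\beta)$ over all $f_0$ satisfying $R(M)$, and in particular for unknown $d$. Part 2 holds even if $f_0$ is known.
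\end{rem}

\begin{rem}
By Property \ref{Pimit}, every statistic has asymptotically the same law under a given fGn with $d>0$ as under some ARMA processes of order $(1+o(1))(\log N)^2/(4\pi^2)$. On these short-memory processes, any estimator which is consistent for the fGn converges to $d$, and any goodness-of-fit test accepts as often as it does for the fGn.
\end{rem}

\section{Adaptive estimation of the memory parameter}\label{Sec3}
Fix $0<\bar d<1/2$. Let ${\cal F}(p)$ be the set of spectral densities
$$
f(\lambda)=\frac{\sigma^2}{2\pi}\,z^{-2d}\,\frac{|\theta(e^{\ii\lambda})|^2}{|\phi(e^{\ii\lambda})|^2},\qquad|d|\le\bar d,\quad\sigma>0,
$$
where $\phi$ and $\theta$ are nonzero real polynomials of degree at most $p$ and $\phi$ has no zero on the unit circle. This is the whole stationary FARIMA$(p,d,p)$ model with $|d|\le\bar d$. In this section $N_0$ and the constants depend only on $\bar d$.

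Let $n:=\lfloor(N-1)/2\rfloor$. For $1\le j\le n$ put $\omega_j:=e^{2\pi\ii j/N}$, $z_j:=|1-\omega_j|$ and $J_j:=N^{-1/2}\sum_{\tau=1}^NX_\tau\omega_j^\tau$. Let ${\cal P}_k$ be the set of real polynomials of the form $\prod_{l=1}^k(1-a_l\zeta)$ with all $|a_l|\le1$. An index $j$ is called {\it exceptional} for such a polynomial if $|1-a_l\omega_j|<1/N$ for some $l$. There are at most $k$ exceptional indices. Define
\begin{equation}\label{Qk}
Q_k(\delta):=\inf_{\phi,\theta\in{\cal P}_k}\ \inf_{\deg v\le k}\ \sum_{j\ \mathrm{not\ exceptional\ for}\ \theta}z_j^{2\delta}\,\frac{|\phi(\omega_j)J_j-v(\omega_j)|^2}{|\theta(\omega_j)|^2}.
\end{equation}
This is Whittle's contrast with an additional free polynomial $v$. The polynomial absorbs the edge effects of the ARMA filter exactly, however close the roots are to the unit circle. This device comes from system identification (Pintelon {\it et al.}, 1997). Let $(\widetilde k_N,\widetilde d_N)$ minimize
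$$
n\log Q_k(\delta)+kL^8\qquad\mbox{over}\quad0\le k\le L^2,\quad\delta\in N^{-1}\Z\cap[-\bar d,\bar d\,].
$$

\begin{thm}\label{Test}
For $N\ge N_0$ and every $p\ge0$,
\begin{equation}\label{upper}
\sup_{f\in{\cal F}(p)}\Pr\Big(|\widetilde d_N-d|>L^{15}\,\frac{e^{\pi\sqrt{2p}}}{\sqrt N}\Big)\le\frac CL .
\end{equation}
Conversely, every estimator $\widehat d$, even one which depends on $p$, satisfies
\begin{equation}\label{lower}
\sup_{f\in{\cal F}(p)}\Pr\Big(|\widehat d-d|\ge\frac12\min\Big\{\bar d,\ L^{-C}\,\frac{e^{\pi\sqrt{2p}}}{\sqrt N}\Big\}\Big)\ge\frac12-\frac CL .
\end{equation}
\end{thm}

\begin{rem}
Suppose that $p\sim\gamma(\log N)^2/(8\pi^2)$. If $\gamma<1$, the minimax rate is $N^{-(1-\sqrt\gamma)/2+o(1)}$. If $\gamma>1$, no estimator is uniformly consistent. The critical order is half of $p_N^*(\infty,0)$, because each of two competing processes now has its own ARMA part.
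\end{rem}

\begin{rem}
Inequality (\ref{upper}) gives a confidence interval for $d$ with uniform asymptotic coverage. Besides $\bar d$, it requires only an upper bound on $p$. No smoothness constant and no bound on the roots are needed.
\end{rem}

\section{Examples and orders of magnitude}\label{Sec4}
Put $s(t):=4\sinh^2(t/2)$. In the following examples $0<|d|<1/2$, and the first condition in (\ref{R}) is clear.
\begin{enumerate}
\item For the standard fGn and $n\ge2$,
$$
r_0(n)=d(2d+1)\int_{-1}^1(1-|y|)(n+y)^{2d-1}\dd y=\frac{d(2d+1)}{\Gamma(1-2d)}\int_0^\infty e^{-nt}\,t^{-2d}\,\frac{s(t)}{t^2}\dd t .
$$
Hence $R(M)$ holds for $M$ large enough.
\item Let $f_0=z^{-2d}f^*$, where $f^*$ is positive, even, periodic and real analytic. This includes invertible FARIMA models and finite FEXP models. Moving the path of integration $[0,2\pi]$ up to a small height $t_0$ gives
$$
r_0(n)=2\sin(\pi d)\int_0^{t_0}e^{-nt}s(t)^{-d}f^*(\ii t)\dd t+O(e^{-t_0n}).
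$$
Hence $R(M)$ holds for $M$ large enough.
\item The function $\log(|\lambda|/z)$ is analytic in $x$ near $0$. Let $T$ be its Taylor polynomial of degree $\lceil\beta/2\rceil$. Then $f_0=z^{-2d}e^{-2dT(x)}$ falls under the previous example, and $|\lambda|^{-2d}=f_0(\lambda)(1+O(|\lambda|^\beta))$. So the classical semiparametric classes and the classes ${\cal S}(f_0,\beta)$ contain one another, up to the value of $K$.
\end{enumerate}
The leading term $(\log N)^2/(4\pi^2)$ is about $2.1$ for $N=10^4$, $4.8$ for $N=10^6$ and $10.9$ for $N=10^9$. This slow growth agrees with the practical success of models with only a few time scales. These values are only indicative, since the remainder $O(L\log L)$ is not negligible at such sizes. Likewise, the powers of $L$ in our procedures were chosen to keep the proofs short. The procedures are not calibrated for finite samples, and we report no simulations.

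\section{Proofs}\label{Sec5}
Lemmas \ref{Lnodes} to \ref{Ldft} are stated and proved at the end of this section. We shall use the identity
\begin{equation}\label{AR1}
\frac1{x+s(t)}=\frac1{2\sinh t}\sum_{n\in\Z}e^{-|n|t}e^{\ii n\lambda}.
\end{equation}
For distinct positive numbers $y_1,\dots,y_k$ we put
\begin{equation}\label{G}
G_i(\zeta):=\Big(\frac{2y_i}{\zeta+y_i}\Big)^4\prod_{j\ne i}\frac{\zeta-y_j}{\zeta+y_j},\qquad
B_i:=|G_i(y_i)|=\prod_{j\ne i}\Big|\tanh\frac{\log y_i-\log y_j}2\Big| .
\end{equation}
Then $G_i(y_j)=0$ for $j\ne i$, and $|G_i(\ii y)|=16y_i^4/(y^2+y_i^2)^2$ for real $y$.

\begin{proof}[Proof of Property \ref{Plevel}]
Let $r_Y$ be the covariance of $Y$. Then
$$
V(m,m'):=\E\widehat V(m,m')=\sum_{n,n'}\psi_m(n)\psi_{m'}(n')\,r_Y(n+n'),
$$
and only indices $n,n'>q$ occur. The set ${\cal M}_N$ has at most $L^3+1$ elements. Lemma \ref{Lself} with $y=L^{18}$ therefore shows that, for every stationary Gaussian process,
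\begin{equation}\label{box}
\Pr\big(|\widehat V-V|\le L^{18}\widehat\sigma\ \mbox{ for all entries}\big)\ge1-C/L .
\end{equation}
If $f\in{\cal A}(p,q)$, the Yule--Walker equations express $r_Y(n)$ as a fixed linear combination of $r_Y(n-1),\dots,r_Y(n-p)$ for all $n>p+q+1$. Hence the Hankel matrix $(r_Y(n+n'))_{n,n'>q}$ has rank at most $p$, and so has $V$. On the event in (\ref{box}) we get $\widehat p_N\le p$.
\end{proof}

\begin{proof}[Proof of Property \ref{Ppower}]
By scale invariance we take $c=1$ in the definition of ${\cal S}(f_0,\beta)$. Let $V_0$ be the matrix $V$ computed under $f_0$. Put
$$
\gamma:=\tfrac32-d\in(1,2),\qquad\varepsilon_m:=e^{-h(\log m)}=\max\big(m^{-\beta},(m/N)^{1/2}\big).
$$
The Fourier transform of $\psi$ is $\widehat\psi(\omega)=\prod_k\sin(a_k\omega)/(a_k\omega)$, with $a_k=6(\pi k)^{-2}$. Since $|\sin\omega/\omega|\le e^{|\mathrm{Im}\,\omega|}\min(1,1/|\omega|)$, we have
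\begin{equation}\label{gevrey}
|\widehat\psi(\omega)|\le2\exp\big(|\mathrm{Im}\,\omega|-c\sqrt{|\omega|}\big)\qquad(\omega\in\mathbb C).
\end{equation}

\noindent{\bf Step 1: The matrices in (\ref{phat}) are close to $V_0$.} Let $\Psi_m(\lambda):=\sum_n\psi_m(n)e^{\ii n\lambda}$. Poisson summation and (\ref{gevrey}) give $|\Psi_m(\lambda)|\le C\exp(-c\sqrt{\eta m|\lambda|})$ on $[-\pi,\pi]$. We have $V(m,m')=\int\Psi_m\Psi_{m'}\,xf\dd\lambda$. By the Cauchy--Schwarz inequality,
$$
|V(m,m')-V_0(m,m')|\le C\int|\Psi_m\Psi_{m'}|\,|\lambda|^{2-2d+\beta}\dd\lambda\le L^C(mm')^{-\gamma-\beta/2}.
$$
The processes $Y_m^\pm$ have spectral density $|\Psi_m|^2xf$, whose $L^2$ norm is at most $C(\eta m)^{1/2-2\gamma}$. By Lemma \ref{Lself} and Parseval's identity, $\E\widehat\sigma^2(m,m')\le L^CN^{-1}(mm')^{1/2-2\gamma}$. We combine Markov's inequality for each entry with (\ref{box}). With probability at least $1-C/L$, every matrix $A$ allowed in (\ref{phat}) satisfies
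\begin{equation}\label{close}
|A(m,m')-V_0(m,m')|\le L^{C_1}(mm')^{-\gamma}\sqrt{\varepsilon_m\varepsilon_{m'}}\qquad\mbox{for all }m,m'\in{\cal M}_N .
\end{equation}

\noindent{\bf Step 2: Reduction to exponentials.} Let $m_1,\dots,m_k$ be distinct elements of ${\cal M}_N$, and let $b\in\R^k$ with $\max_i|b_i|=1$. We write $\epsilon_N$ for any quantity which is $O(e^{-cL^2})$ uniformly in these choices. By (\ref{R}), the covariance of $Y$ under $f_0$ at lag $n\ge1$ is
$$
-\sgn(d)\int_0^{t_0}e^{-nt}s(t)t^{-2d}w(t)\dd t+O(e^{-t_0n}).
$$
Let $\varphi(y):=\int\psi(a)e^{-y(1+\eta a)}\dd a$. Since $\eta m\ge L^6$, Poisson summation and (\ref{gevrey}) give $\sum_n\psi_m(n)e^{-nt}=\varphi(mt)+\epsilon_N$, uniformly in $t\ge0$. Moreover $s(t)\ge t^2$, and $\varphi(mt)\le e^{-L^8t/2}$ allows us to extend the integral beyond $t_0$. Hence
$$
\Big|\sum_{i,j}b_ib_jV_0(m_i,m_j)\Big|\ge\frac1M\int_0^\infty\Big(\sum_ib_i\varphi(m_it)\Big)^2t^{2\gamma-1}\dd t-\epsilon_N .
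$$
By Plancherel's formula for the Mellin transform, the last integral equals
$$
\frac1{2\pi}\int_\R|\Gamma(\gamma+\ii\xi)|^2\,|\mu(\xi)|^2\,\Big|\sum_ib_im_i^{-\gamma-\ii\xi}\Big|^2\dd\xi,\qquad
\mu(\xi):=\int\psi(a)(1+\eta a)^{-\gamma-\ii\xi}\dd a .
$$
The same formula with $\mu=1$ holds for $I(b):=\int_0^\infty(\sum_ib_ie^{-m_it})^2t^{2\gamma-1}\dd t$. For $|\xi|\le L^2/2$ we have $\mathrm{Re}\,\mu(\xi)\ge1/2$. The range $|\xi|>L^2/2$ contributes $\epsilon_N$ to $I(b)$, by Stirling's formula. Therefore
\begin{equation}\label{VI}
\Big|\sum_{i,j}b_ib_jV_0(m_i,m_j)\Big|\ge\frac{I(b)}{4M}-\epsilon_N .
\end{equation}

\noindent{\bf Step 3: A lower bound for $I(b)$.} Use (\ref{G}) with $y_i=m_i$. The rational function $G_i$ has its poles in the left half-plane. It is the Laplace transform of $g_i(t):=(2\pi)^{-1}\int G_i(\ii y)e^{\ii ty}\dd y$. This function is ${\cal C}^2$, vanishes for $t\le0$, and satisfies $|g_i|\le Cm_i$ and $|g_i''|\le Cm_i^3$. So $|g_i(t)|\le Cm_i\min(1,(m_it)^2)$. Since $1<\gamma<2$, we get $\int_0^\infty g_i^2\,t^{1-2\gamma}\dd t\le Cm_i^{2\gamma}$. Now $\int_0^\infty g_i(t)\sum_jb_je^{-m_jt}\dd t=b_iG_i(m_i)$, and the Cauchy--Schwarz inequality yields
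\begin{equation}\label{IB}
I(b)\ge c\,\max_i\ b_i^2m_i^{-2\gamma}B_i^2 .
\end{equation}

\noindent{\bf Step 4: Choice of the windows.} Apply Lemma \ref{Lnodes} to $H:=\frac12(h-(C_1+17)\log L)_+$, and move each point to the nearest point of $\eta\Z$. Let $m_1,\dots,m_k$ be those numbers $e^u$, $u\in U$, which belong to ${\cal M}_N$. Part (a) of the lemma gives $k\ge p_N^*(\beta,q)-CL\log L$. Each $\log m_i$ is within $\eta$ of the support of $H$, so part (c) gives $B_i^2\ge cL^{C_1+7}\varepsilon_{m_i}$.

Let $A$ satisfy (\ref{close}). We have $k\le L^3+1$ and $m_i^{-2\gamma}\varepsilon_{m_i}\ge N^{-5}$. Hence (\ref{VI}) and (\ref{IB}) imply
$$
\Big|\sum_{i,j}b_ib_jA(m_i,m_j)\Big|\ge\big(cL^{C_1+7}-k^2L^{C_1}\big)\max_i\ b_i^2m_i^{-2\gamma}\varepsilon_{m_i}-\epsilon_N>0
$$
for every $b$ as above. So the submatrix $(A(m_i,m_j))$ is invertible, and $\widehat p_N\ge k$.
\end{proof}

\begin{proof}[Proof of Property \ref{Pimit}]
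{\bf Step 1: Decomposition of $f_0$.} By (\ref{R}) and (\ref{AR1}),
$$
f_0(\lambda)=\frac{\sgn(d)}\pi\int_0^{t_0}\frac{\sinh t}{x+s(t)}\,t^{-2d}w(t)\dd t+b_0(\lambda),
$$
where $b_0$ is even, with Fourier coefficients $O(e^{-t_0|n|})$. If $d<0$, the right side is continuous and vanishes at $0$. In that case we subtract its value at $0$. We use $1/s-1/(x+s)=x/(s(x+s))$, and the fact that $(1-\cos n\lambda)/x$ is a trigonometric polynomial of degree $n-1$ bounded by $n^2$. Put $\iota:=0$ if $d>0$ and $\iota:=1$ if $d<0$. In both cases we obtain
$$
f_0(\lambda)=x^\iota\big(F(x)+b_1(\lambda)\big),\qquad F(x)=\int_0^{t_0}\frac{w_1(t)\dd t}{x+s(t)},\qquad0<w_1(t)\le Ct^{1-2(d+\iota)},
$$
where $b_1$ is even, with Fourier coefficients $O(e^{-t_0|n|/2})$. Since $0<d+\iota<1$, we have $x^\iota F(x)+x^\iota\le Cf_0(\lambda)$.

Let $t_1:=\min(t_0,L^2/(q+1))\ge1/N$. Write $F=F_1+F_2$, where $F_1$ is the integral over $(0,t_1]$. By (\ref{AR1}), the Fourier coefficients of $F_2+b_1$ are $O(Ne^{-t_1|n|/2})$. Truncation at $q':=\lceil20L/t_1\rceil\le q+CL$ gives a polynomial $T(x)$ of degree at most $q'$ with $|F_2+b_1-T|\le N^{-2}$.\\
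~\\
{\bf Step 2: Approximation of $F_1$.} Let $a:=M+10$ and $u_1:=\log(1/t_1)$. Apply Lemma \ref{Lnodes} to $H:=\frac12(h+a\log L)_+$. Let $y_1,\dots,y_{k_0}$ be the numbers $e^{-v}$ with $v\in U$ and $v\ge u_1-3\log L$. Since $u_1\ge\log(q+1)-2\log L$, part (a) gives $k_0\le p_N^*(\beta,q)+CL\log L$.

Let $R$ be given by Lemma \ref{Lgauss} for $F_1$, these points, and $k:=k_0+\lceil L\rceil$. If $z\le et_1$, the test function $\chi_B$ and Lemma \ref{Lnodes}(b) at $u=\log(1/z)$ give
$$
0\le1-R/F_1\le4B(z)^2\le4L^{10-a}e^{-h(u)}\le CL^{-M}\big(z^\beta+(Nz)^{-1/2}\big).
$$
If $z>et_1$, then $x\ge e\,s(t_1)$, and the test function $\chi(s)=s^{\lceil L\rceil}$ gives $0\le1-R/F_1\le N^{-2}$. Therefore $g:=x^\iota(R+T)$ satisfies
\begin{equation}\label{gf0}
|g/f_0-1|\le C\min\big\{1,\ L^{-M}\big(z^\beta+(Nz)^{-1/2}\big)\big\}.
\end{equation}
In particular $g>0$ for $z\ge1/N$. For $z<1/N$, we use that $R+F_2$ is decreasing in $x$ and that $T-F_2$ is bounded. Comparison with $z=1/N$ gives $R+T\ge cN^{2(d+\iota)}-C>0$. Thus $g$ is a nonnegative rational function of $x$. Its denominator has degree $k$ and no zero in $[0,4]$, and its numerator has degree at most $k+q'+1$. By the Fej\'er--Riesz theorem, $g\in{\cal A}(p,q)$ for some $p\le k+CL$.\\
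~\\
{\bf Step 3: Choice of $f$.} If $\beta=\infty$, take $f=f_0$. Otherwise take $f=f_0(1+\rho)$, where $\rho$ is $g/f_0-1$ truncated at the levels $\pm\min(K|\lambda|^\beta,1/2)$. Then $f\in{\cal S}(f_0,\beta)$ and $f_0/2\le f\le3f_0/2$. For large $N$ the term $CL^{-M}z^\beta$ in (\ref{gf0}) is below the truncation level. So in both cases
$$
|g/f-1|\le C\min\big\{1,L^{-M}(N|\lambda|)^{-1/2}\big\}.
$$
Lemma \ref{Ltv} with $\alpha=1-2/M$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Ttest}]
Part 1 follows from Properties \ref{Plevel} and \ref{Ppower}. Part 2 follows from Property \ref{Pimit}, because ${\cal A}(p,q)$ increases with $p$. In part 3, the lower bound on $\widehat p_N$ is Property \ref{Ppower} with $\beta=\infty$. The upper bound holds under the density $g$ of Property \ref{Pimit}, by Property \ref{Plevel}. It transfers to $f_0$ because $\TV_N(f_0,g)\le C/L$.
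\end{proof}

\begin{proof}[Proof of Theorem \ref{Test}]
{\bf I. The upper bound.} Let $\bar p:=\lfloor L^2\rfloor$. We may assume $p\le\bar p$, since otherwise the bound in (\ref{upper}) exceeds $1$. Reflecting roots in the unit circle and rescaling, we may write $\phi_0({\sf B})(X-\E X)=\theta_0({\sf B})Z$. Here $\phi_0,\theta_0\in{\cal P}_p$, ${\sf B}$ is the backward shift, and $Z$ is centered Gaussian with spectral density $z^{-2d}/(2\pi)$. Put $\xi_j:=z_j^dN^{-1/2}\sum_{\tau=1}^NZ_\tau\omega_j^\tau$.\\
~\\
{\bf Step 1: Form of the residuals.} Shifting a sequence by $l$ multiplies its discrete Fourier transform by $\omega_j^l$, up to an additive polynomial in $\omega_j$ of degree at most $l$. Hence there is a random polynomial $v_0$ of degree at most $p$ such that
\begin{equation}\label{exact}
\phi_0(\omega_j)J_j=\theta_0(\omega_j)z_j^{-d}\xi_j+v_0(\omega_j)\qquad(1\le j\le n).
\end{equation}
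Let $|\delta|\le\bar d$ and $\phi,\theta\in{\cal P}_{\bar p}$. Let $I$ be the set of indices which are exceptional for none of $\phi,\theta,\phi_0,\theta_0$. It omits at most $4\bar p$ indices. For $j\in I$ put
$$
a_j:=z_j^{\delta-d}\,\frac{\phi\theta_0}{\theta\phi_0}(\omega_j),\qquad b_j:=\frac{z_j^\delta}{\theta\phi_0(\omega_j)},
$$
so that $|\log|a_j||\le CL^3$. Define
$$
S:=\min_{\deg v\le2\bar p}\ \sum_{j\in I}|a_j\xi_j-b_jv(\omega_j)|^2,\qquad D:=\sum_{j\in I}\log\frac{1+|a_j|^2}{2|a_j|}\ge0,
$$
where $v$ has complex coefficients. By (\ref{exact}), the sum in (\ref{Qk}) is at least $S$.

We claim that $|\sum_{j\in I}\log|a_j||\le CL^5$. For $|a|\le1$, the function $\log\max(|1-ae^{\ii\lambda}|,1/N)$ has total variation $O(L)$, and its integral is $O(1/N)$ by Jensen's formula. Its sum over all $N$-th roots of unity is therefore $O(L)$. Its sum over the $\omega_j^{\pm1}$, $j\in I$, is $O(L^3)$, because $O(L^2)$ terms are removed. The polynomials are real and have $O(L^2)$ factors, and $z_j$ is the case $a=1$. The claim follows.\\
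~\\
{\bf Step 2: A uniform lower bound for $S$.} We show that, with probability at least $1-C/L$,
\begin{equation}\label{unif}
n/2\le\|\xi\|^2\le2n\qquad\mbox{and}\qquad S\ge\|\xi\|^2+2D-2L^7\quad\mbox{for all }(\delta,\phi,\theta).
\end{equation}
This event depends only on $\xi$. First work under the law $\mathbb Q$ for which the $\xi_j$ are independent standard complex Gaussian variables.

Fix $(\delta,\phi,\theta)$. Then $S=\xi^*\Omega\xi$, where $\Omega\ge0$ is obtained from $\mathrm{diag}(|a_j|^2{\bf 1}_{j\in I})$ by subtracting a nonnegative matrix of rank at most $2\bar p+1$. Interlacing of eigenvalues and Step 1 give
$$
-\log\E_{\mathbb Q}\,e^{-(S-\|\xi\|^2)/2}=\log\det\frac{\mathrm{Id}+\Omega}2\ge\sum_{j\in I}\log\frac{1+|a_j|^2}2-CL^5\ge D-CL^5 .
$$
By Markov's inequality, $\mathbb Q(S<\|\xi\|^2+2D-L^7)\le\exp(CL^5-L^7/2)$.

There are at most $e^{CL^3}$ possible sets $I$. For each of them, consider the triples $(\delta,\phi,\theta)$ which produce it, parametrized by $\delta$ and the reciprocal roots. Choose among them an $e^{-L^4}$-net with at most $e^{CL^6}$ points. Passing to the nearest net point multiplies each $a_j$ and $b_j$ by $1+O(e^{-L^4/2})$. This changes $\sqrt S$ by $O(e^{-L^4/2}\max_j|a_j|\,\|\xi\|)$. As $\max_j|a_j|\le e^{CL^3}$, it changes $S$ and $D$ by $o(1)$ when $\|\xi\|^2\le2n$. The condition on $\|\xi\|^2$ fails with $\mathbb Q$-probability at most $e^{-cN}$. By the union bound, (\ref{unif}) fails with $\mathbb Q$-probability at most $e^{-L^7/3}$.

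Let $\mathbb P$ be the true law of $\xi$. For any event ${\cal E}$, the entropy inequality gives $\mathbb P({\cal E})\log(1/\mathbb Q({\cal E}))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. With Lemma \ref{Ldft}, this proves (\ref{unif}).\\
~\\
{\bf Step 3: The selected model.} Assume (\ref{unif}). Let $\delta_0$ be the grid point nearest to $d$. By (\ref{exact}), $Q_p(\delta_0)\le(1+CL/N)\|\xi\|^2$. On the other hand, $n\log Q_k(\delta)\ge n\log\|\xi\|^2-CL^7$ for all $k$ and $\delta$. The penalty therefore forces $\widetilde k_N\le p$, and $Q_{\widetilde k_N}(\widetilde d_N)\le\|\xi\|^2+CL^{10}$. So there are $\phi,\theta\in{\cal P}_p$ for which $D\le CL^{10}$ at $\delta=\widetilde d_N$.

Put $\Delta:=|\widetilde d_N-d|\le2\bar d<1$ and $x_j:=z_j^2$. The function $|\phi\theta_0/(\theta\phi_0)|^2$ on the unit circle is a ratio of real polynomials in $x$ of degree at most $2p$. Let $R$ be this ratio if $\widetilde d_N\ge d$, and its reciprocal otherwise. The terms of $D$ are $\log\cosh(\log|a_j|)$, so
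\begin{equation}\label{Dsmall}
\sum_{j\in I}\min\big\{1,\log^2\big(x_j^\Delta R(x_j)\big)\big\}\le CL^{10}.
\end{equation}

\noindent{\bf Step 4: Conclusion.} Suppose that $\Delta>L^{15}e^{\pi\sqrt{2p}}/\sqrt N$. Put $\ell:=2\pi\sqrt{2p}+3\log L$, so that $e^\ell\le L^{-27}N\Delta^2$. Consider Lemma \ref{Lnodes} with $H(u):=\frac12(\ell-|u|)_+$. At least $(\ell-1)^2/(2\pi^2)-2\ge4p+2$ points of $U_0$ lie in $[1,\ell]$. Keep $4p+2$ of them.

For each such point $u$, at least $cNe^{-u}L^{-2}$ indices $j\in I$ satisfy $|\log(1/z_j)-u|\le L^{-2}$. Here we used that this number is much larger than $4\bar p$. By (\ref{Dsmall}), one of these indices satisfies
$$
|x_j^\Delta R(x_j)-1|\le CL^6(e^u/N)^{1/2}.
$$
Let $y_1,\dots,y_{4p+2}$ be the selected values $z_j$. By Lemma \ref{Lnodes}(c), the product $B_i$ attached to $u$ is at least $cL^{-5}e^{-(\ell-u)/2}$. Lemma \ref{Linterp} with $k=2p$ now gives
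$$
c\Delta\le\sin(\pi\Delta)\le CL^2\cdot L^{11}(e^\ell/N)^{1/2}\le CL^{-1/2}\Delta .
$$
This is impossible for large $N$, and (\ref{upper}) is proved.\\
~\\
{\bf II. The lower bound.} Let $\alpha:=2\bar d$ and $a:=2/(1-\alpha)$. Put
$$
\ell:=\min\big\{(2\pi\sqrt{2p}-3\log L)_+,\ 2L\big\},\qquad\delta:=\min\big\{\bar d,\ L^{-a-11}(e^\ell/N)^{1/2}\big\}.
$$
Then $\delta\ge\min\{\bar d,L^{-C}e^{\pi\sqrt{2p}}/\sqrt N\}$. It suffices to find $f,g\in{\cal F}(p)$, with memory parameters $\delta$ and $0$, such that $\TV_N(f,g)\le C/L$. If $\ell=0$, take $f=x^{-\delta}$ and $g=1$. Then $|g/f-1|\le C\min\{1,\delta(1+|\log x|)\}$, and Lemma \ref{Ltv} applies.

Let now $\ell>0$. Apply Lemma \ref{Lnodes} to $H(u):=\frac14(\ell-|u|)_+$. Let $y_1,\dots,y_{k-1}$ be the numbers $e^{-v}$ with $v\in U$ and $v\ge-3\log L$, and let $B$ and $\chi_B$ be built from them as in Lemma \ref{Lgauss}. Parts (a) and (b) give
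$$
k\le\frac{\ell^2+6\ell\log L}{4\pi^2}+3\le\frac{(\ell+3\log L)^2}{4\pi^2}\le2p,\qquad B(z)^2\le2L^{10}(e^\ell z)^{-1/2}\quad(0<z\le2).
$$
Add the point $y_k:=\sqrt5$. Apply Lemma \ref{Lgauss} with $k_0=k$ to
$$
x^{-\delta}=\frac{\sin\pi\delta}\pi\int_0^\infty\frac{s^{-\delta}\dd s}{x+s},
$$
using the test function $\chi_B(s)/(5+s)$. For $0<x\le4$ we obtain
$$
0\le1-x^\delta R(x)\le C\delta\,x^\delta B(z)^2\int_0^\infty\frac{s^{-\delta}\dd s}{(5+s)^2(x+s)}\le C\delta\,(1+|\log x|)\,B(z)^2 .
$$
We use this bound for $z\ge N^{-2}$ and the trivial bound $1$ for $z<N^{-2}$. This gives
\begin{equation}\label{xR}
0\le1-x^\delta R(x)\le C\min\big\{1,L^{-a}(Nz)^{-1/2}\big\}.
\end{equation}
The residues of $R$ are positive, so its zeros and poles interlace:
$$
R(x)=\frac{c'}{x+s_k}\prod_{l<k}\frac{x+s_l'}{x+s_l},\qquad c'>0,\quad0<s_l<s'_l<s_{l+1}.
$$
Each of these $k$ factors is positive and decreasing. Group them as $R=R_1R_2$, with at most $p$ factors in each group. Put $g:=R_1$ and $f:=x^{-\delta}/R_2$. Both belong to ${\cal F}(p)$, with memory parameters $0$ and $\delta$, and $g/f=x^\delta R$.

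Let $x\le x'$, where $x'$ corresponds to a frequency at least $1/N$. By (\ref{xR}),
$$
1\le R_2(x)/R_2(x')\le R(x)/R(x')\le2(x'/x)^\delta .
$$
So $f$ satisfies the first condition of Lemma \ref{Ltv}, and (\ref{xR}) is the second one. Hence $\TV_N(f,g)\le C/L$.
\end{proof}

\begin{lemma}\label{Lnodes}
Let $H:\R\to[0,\infty)$ be Lipschitz and vanish outside an interval of length $5L$. Let $U_0$ be the set of the first points at which $u\mapsto2\pi^{-2}\int_{-\infty}^uH$ reaches the values $1,2,\dots$ Let $U$ be obtained by moving each point of $U_0$ by at most $L^{-2}$. If $N$ exceeds a number depending only on the Lipschitz constant, then:
\begin{itemize}
\item[(a)] $\big|\,\#(U\cap I)-2\pi^{-2}\int_IH\,\big|\le2$ for every interval $I$;
\item[(b)] $\prod_{v\in U,\ v\ge u-2\log L}|\tanh\frac{u-v}2|\le L^5e^{-H(u)}$ for every $u\in\R$;
\item[(c)] $\prod_{v\in U,\ v\ne u}|\tanh\frac{u-v}2|\ge L^{-5}e^{-H(u)}$ for every $u\in U$.
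\end{itemize}
\end{lemma}
\begin{proof}
We have $H\le CL$. So $U$ has $O(L^2)$ points, at mutual distances at least $c/L$. Part (a) holds for $U_0$ with bound $1$, and moving the ends of $I$ by $L^{-2}$ changes the integral by $o(1)$.

Let $\kappa(y):=-\log|\tanh(y/2)|=2\sum_{j\ \mathrm{odd}}e^{-j|y|}/j$. Then $\int\kappa=\pi^2/2$ and $\int|y|\kappa(y)\dd y<\infty$. Let $\bar\kappa:=\min(\kappa,2\log L)$, so that $\int(\kappa-\bar\kappa)=O(L^{-2})$. The sets $\{\bar\kappa>y\}$ are intervals. Integrating (a) over $0<y<2\log L$ gives
$$
\Big|\sum_{v\in U}\bar\kappa(u-v)-\frac2{\pi^2}\int\bar\kappa(u-v)H(v)\dd v\Big|\le4\log L .
$$
The second term is $H(u)+O(1)$, because $H$ is Lipschitz. Part (b) follows, since $\kappa\ge\bar\kappa$ and the points $v<u-2\log L$ contribute $O(1)$ in total. Part (c) follows, since $\kappa(u-v)=\bar\kappa(u-v)$ for distinct $u,v\in U$.
\end{proof}

\begin{lemma}\label{Lself}
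Let $(Z_\tau,Z'_\tau)$ be a centered stationary bivariate Gaussian sequence, with marginal covariances $r$ and $r'$. Put $c_k:=n^{-1}\sum_{1\le\tau,\tau+k\le n}Z_\tau Z'_{\tau+k}$ and $\widehat\sigma^2:=n^{-1}\sum_kc_k^2$. There is an absolute constant $C$ such that, for all $y>0$,
$$
\Pr\big(|c_0-\E c_0|>y\widehat\sigma\big)\le Cy^{-2/5},\qquad\E\widehat\sigma^2\le\frac3n\sum_k|r(k)r'(k)| .
$$
\end{lemma}
\begin{proof}
For $j=1,2$, let $v_j:=n^{-1}\sum_{|k|<n}(1-|k|/n)^jr(k)r'(k)$. Write the two sample vectors as $A\epsilon$ and $A'\epsilon$, with $\epsilon$ standard Gaussian. Then $\mathrm{Var}(c_0)\le2n^{-2}\|A^\top A'\|_F^2=2v_1$, where $\|\cdot\|_F$ is the Frobenius norm.

Let $\widehat Z(\lambda):=\sum_{\tau=1}^nZ_\tau e^{\ii\tau\lambda}$, and define $\widehat Z'$ likewise. By Parseval's identity, $\widehat\sigma^2=(2\pi n^3)^{-1}\int|\widehat Z|^2|\widehat Z'|^2$. By Wick's formula, $\E|\widehat Z\widehat Z'|^2$ lies between $\E|\widehat Z|^2\,\E|\widehat Z'|^2$ and three times this product. So $v_2\le\E\widehat\sigma^2\le3v_2$, which proves the second claim.

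Next we show $v_1\le Cv_2$. The sequence $rr'$ is positive definite. So it suffices to prove $K_n\le C\,K_n*K_n$ pointwise, where $K_n(\lambda)=\sin^2(n\lambda/2)/(n\sin^2(\lambda/2))$ is the Fej\'er kernel. For $|\lambda|\le\pi$,
$$
K_n*K_n(\lambda)\ge cn\int_{|\mu|\le\pi/n}K_n(\lambda-\mu)\dd\mu\ge\frac c{n(|\lambda|+\pi/n)^2}\ge cK_n(\lambda).
$$

If $v_2=0$, then $c_0$ is constant and there is nothing to prove. Otherwise Chebyshev's inequality gives $\Pr(|c_0-\E c_0|>y^{1/5}\sqrt{v_2})\le Cy^{-2/5}$. The inequality of Carbery and Wright (2001) states that a nonzero polynomial $P$ of degree at most $4$ in a standard Gaussian vector satisfies $\Pr(|P|\le\varepsilon\,\E|P|)\le C\varepsilon^{1/4}$, with $C$ independent of the dimension. Hence $\Pr(\widehat\sigma^2\le y^{-8/5}v_2)\le Cy^{-2/5}$. These two bounds give the first claim.
\end{proof}

The next lemma is a form of the classical error bound for multipoint Pad\'e approximants of Markov functions. We include its short proof.

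\begin{lemma}\label{Lgauss}
Let $\nu$ be a positive measure on $(0,\infty)$ with infinite support, such that $F(x):=\int\dd\nu(s)/(x+s)$ is finite for $x>0$. Let $y_1,\dots,y_{k_0}>0$, $W(s):=\prod_i(y_i^2+s)$ and $k\ge\max(k_0,1)$. Assume that $k=k_0$ or that $\nu$ has bounded support. There is a function $R(x)=\sum_{l=1}^kw_l/(x+s_l)$, with $w_l>0$ and distinct $s_l>0$, such that
$$
0\le F(x)-R(x)\le\int\frac{\chi(s)^2}{\chi(-x)^2}\,\frac{\dd\nu(s)}{x+s}
$$
for every real test function $\chi=P/W$ with $\deg P\le k$, and every $x>0$ with $P(-x)W(-x)\ne0$.

Moreover, let $B(\zeta):=\prod_i(y_i-\zeta)/(y_i+\zeta)$, and define $\chi_B$ by $\chi_B(-\zeta^2)=B(\zeta)+1/B(\zeta)$. Then $\chi_B=P/W$ with $\deg P\le k_0$, and $\chi_B(s)^2/\chi_B(-z^2)^2\le4B(z)^2$ for $s,z>0$.
\end{lemma}
\noindent The resulting bounds extend by continuity to the finitely many excluded values of $x$.
\begin{proof}
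The measure $\dd\nu/W^2$ has finite moments up to order $2k-1$. Its $k$-point Gauss quadrature rule provides a measure $\nu_k=\sum_lw_l\delta_{s_l}$ with the same integrals as $\nu$ for all functions $P_1/W^2$, $\deg P_1\le2k-1$. The function $s\mapsto(1-\chi(s)^2/\chi(-x)^2)/(x+s)$ has this form. Therefore
$$
F(x)-R(x)=\int\frac{\chi(s)^2}{\chi(-x)^2}\,\frac{\dd(\nu-\nu_k)(s)}{x+s}.
$$
This gives the upper bound. The choice $P(s)=\prod_l(s-s_l)$ gives the lower bound.

Finally, $B+1/B=[\prod_i(y_i-\zeta)^2+\prod_i(y_i+\zeta)^2]/\prod_i(y_i^2-\zeta^2)$ is even in $\zeta$, so $\chi_B$ has the stated form. We have $|B|=1$ on the imaginary axis, and $|B+1/B|\ge1/|B|$ on the real axis. This proves the last inequality.
\end{proof}

\begin{lemma}\label{Linterp}
Let $0<\Delta<1$, let $y_1,\dots,y_{2k+2}$ be distinct positive numbers, and put $x_i:=y_i^2$. Let $R=P/Q$, where $P$ and $Q$ are real polynomials of degree at most $k$ and $Q(x_i)\ne0$ for all $i$. Then, with $B_i$ as in (\ref{G}),
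$$
\sin(\pi\Delta)\le16\sum_i\frac{|x_i^\Delta R(x_i)-1|}{B_i}.
$$
\end{lemma}
\begin{proof}
The function $x\mapsto G_i(\sqrt x)$ is bounded and analytic off $(-\infty,0]$, and is $O(|x|^{-2})$ at infinity. By Cauchy's formula, $G_i(\sqrt x)=\int_0^\infty\rho_i(s)\dd s/(x+s)$ with $\rho_i(s):=-\pi^{-1}\mathrm{Im}\,G_i(\ii\sqrt s)$. We have
$$
\pi|\rho_i(s)|\le16\min(1,x_i/s)\le16(x_i/s)^\Delta .
$$
Suppose that the conclusion fails. Then
$$
\rho(s):=\frac{\sin\pi\Delta}\pi\,s^{-\Delta}+\sum_i\frac{R(x_i)-x_i^{-\Delta}}{G_i(y_i)}\,\rho_i(s)
$$
is positive for all $s>0$, and $\int_0^\infty\rho(s)\dd s/(x_i+s)=R(x_i)$ for every $i$. Put $\gamma_i:=\prod_{j\ne i}(x_j-x_i)^{-1}$. By partial fractions,
$$
0<\int_0^\infty\frac{Q(-s)^2}{\prod_i(x_i+s)}\,\rho(s)\dd s=\sum_i\gamma_iQ(x_i)^2R(x_i)=\sum_i\gamma_iP(x_i)Q(x_i).
$$
Up to sign, the last sum is a divided difference of order $2k+1$ of a polynomial of degree at most $2k$. It is therefore zero, a contradiction.
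\end{proof}

\begin{lemma}\label{Ltv}
Let $0<\alpha<1$, and let $f>0$ and $g$ be spectral densities. Assume that
$$
\frac{f(\mu)}{f(\lambda)}\le C_0\max\Big(\frac\mu\lambda,\frac\lambda\mu\Big)^\alpha\qquad\mbox{for all }\lambda,\mu\in(0,\pi]\mbox{ with }\max(\lambda,\mu)\ge1/N,
$$
and that $|g/f-1|\le C_0\min\{1,L^{-2/(1-\alpha)}(N|\lambda|)^{-1/2}\}$. Then $\TV_N(f,g)\le C/L$, where $C$ depends only on $C_0$ and $\alpha$.
\end{lemma}
\begin{proof}
Let $\Sigma_f$ and $\Sigma_g$ be the two covariance matrices, and let $E:=\Sigma_f^{-1/2}\Sigma_g\Sigma_f^{-1/2}-\mathrm{Id}$. We have $\TV_N(f,g)\le2\|E\|_F$. Indeed, this is trivial if $\|E\|_F>1/2$, and follows from Pinsker's inequality otherwise.

Let ${\cal K}(\lambda,\mu)$ be the reproducing kernel of the polynomials in $e^{\ii\lambda}$ of degree less than $N$, in $L^2(f\dd\lambda)$. Put $\rho:=g/f-1$. Computing $E$ in an orthonormal basis of this space, and using $2|\rho(\lambda)\rho(\mu)|\le\rho(\lambda)^2+\rho(\mu)^2$, we get
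$$
\|E\|_F^2=\iint\rho(\lambda)\rho(\mu)|{\cal K}(\lambda,\mu)|^2f(\lambda)f(\mu)\dd\lambda\dd\mu\le\int\rho(\lambda)^2\,{\cal K}(\lambda,\lambda)f(\lambda)\dd\lambda .
$$
These polynomials are reproduced by convolution with a de la Vall\'ee Poussin kernel, which is bounded by $CN(1+N|\lambda|)^{-2}$. Put $\bar\lambda:=\max(|\lambda|,1/N)$. The Cauchy--Schwarz inequality gives, with distances taken on the circle,
$$
{\cal K}(\lambda,\lambda)\le C\int\frac{N^2\dd\mu}{(1+N|\lambda-\mu|)^4f(\mu)}\le\frac{CN}{f(\bar\lambda)} .
$$
For the last inequality we used the assumption on $f$. Where $|\mu|\ge\bar\lambda/2$, one has $\max(|\mu|/\bar\lambda,\bar\lambda/|\mu|)\le2+N|\lambda-\mu|$. Where $|\mu|<\bar\lambda/2$, one has $1+N|\lambda-\mu|\ge cN\bar\lambda$, and the integral of $(\bar\lambda/|\mu|)^\alpha$ is $O(\bar\lambda)$.

With $\varepsilon:=L^{-4/(1-\alpha)}$ and $y=N|\lambda|$, we conclude that
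$$
\|E\|_F^2\le C\int_0^{\pi N}\min(1,\varepsilon/y)(1+y^{-\alpha})\dd y\le C\big(\varepsilon^{(1-\alpha)/2}+\varepsilon L\big)\le CL^{-2}.\qedhere
$$
\end{proof}

Covariance bounds of the kind used in the last lemma are standard (see Moulines and Soulier, 1999). We give a proof which is uniform in $d$.

\begin{lemma}\label{Ldft}
The laws $\mathbb P$ and $\mathbb Q$ of the proof of Theorem \ref{Test} satisfy $\mathrm{KL}(\mathbb P\|\mathbb Q)\le CL^4$, uniformly in $|d|\le\bar d$.
\end{lemma}
\begin{proof}
First consider the spectral density $(2\pi)^{-1}(x+s)^{-1}$, with $s=s(t)$. By (\ref{AR1}), its covariance is $e^{-|k|t}/(2\sinh t)$. Periodizing this covariance modulo $N$ gives the circulant matrix with eigenvalues $1/(z_j^2+s)$. For $|k|<N$, periodization adds
$$
\frac{e^{kt}+e^{-kt}}{2\sinh t\,(e^{Nt}-1)} .
$$
We sum the geometric series and use $|1-e^{\pm t}\omega_j|^2=e^{\pm t}(z_j^2+s)$ and $\sinh t\ge\sqrt s$. In the unitary Fourier basis, the entries of this correction at $(\omega_j,\omega_k^{\pm1})$ then have modulus at most $N^{-1}[s(z_j^2+s)(z_k^2+s)]^{-1/2}$.

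A constant spectral density needs no correction, and for $|d|<1$
$$
x^{-d}=1+\frac{\sin\pi d}\pi\int_0^\infty\Big(\frac1{x+s}-\frac1{1+s}\Big)s^{-d}\dd s .
$$
Hence, for $1\le j\le k\le n$, splitting the integral at $z_j^2$ and $z_k^2$,
$$
|\E\xi_j\bar\xi_k-{\bf 1}_{j=k}|+|\E\xi_j\xi_k|\le\frac{C(z_jz_k)^d}N\int_0^\infty\frac{s^{-d-1/2}\dd s}{\sqrt{(z_j^2+s)(z_k^2+s)}}\le\frac{CL}k\Big(\frac kj\Big)^{|d|}.
$$
So the real vector $\sqrt2(\mathrm{Re}\,\xi,\mathrm{Im}\,\xi)$ has covariance $\mathrm{Id}+E$, with $\|E\|_F^2\le CL^3$.

The eigenvalues $1+e_l$ of this covariance are at least $cN^{-2}$. Indeed, a polynomial of degree less than $N$ has at most a fraction $1/\pi$ of its squared $L^2$ norm on $|\lambda|\le1/N$. So the covariance matrix of $(Z_1,\dots,Z_N)$ is at least $(c/N)\,\mathrm{Id}$, and moreover $z_j^{2d}\ge c/N$. On this range, $e_l-\log(1+e_l)\le CLe_l^2$. Therefore
$$
\math\relax{}\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\sum_l\big(e_l-\log(1+e_l)\big)\le CL^4 .\qedhere
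$$
\end{proof}

\end{document}
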